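# Analysis of the Burnside process for iterated wreath products of symmetric and bounded-degree groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Burnside process is a Markov chain for choosing a $k$-coloring at random, up to the symmetries of a permutation group. We find the order of the mixing time of the chain on orbits for every group built by direct and wreath products from symmetric groups and groups of degree at most $q$. The mixing time is $\log(2D)$, up to factors depending only on $q$, where $D$ is given by a simple recursion and is at most the degree of the group. This covers every $k\ge2$ and the automorphism group of every finite tree. For a tree with a nontrivial symmetry, the second eigenvalue of the chain on orbits is within $1/(2k)$ of $1/2$. For an arbitrary permutation group $H$, the chain on orbits of $H\wr S_m$ has the same spectral gap for all $m\ge 2$, and its mixing time is bounded in $m$.

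*MSC:* 60J10; 60C05

*Keywords:* Markov chains; Burnside process; Bose–Einstein; Wreath products; Pólya theory

## 1. Background

Pólya theory counts colorings up to symmetry. Jerrum [10] introduced a Markov chain for sampling them. Let $G$ be a permutation group of degree $n\ge1$, and color the $n$ points with $k\ge 2$ colors. Given a coloring, pick a uniform element $g$ of its stabilizer. Then give each cycle of $g$ an independent uniform color. This is the *Burnside process*. The orbit of the current coloring is again a Markov chain, and its stationary distribution is uniform.

A single step can change every coordinate, so one hopes for fast convergence. Goldberg and Jerrum [8] showed that for some groups the mixing time is not polynomial in $n$. The problem is therefore to find large classes of groups for which the process is fast, and to say how fast.

Diaconis [3] studied $G=S_n$, whose orbits are the Bose–Einstein configurations of $n$ balls in $k$ boxes. From a constant coloring, he bounded the distance to stationarity after $t$ steps by $(1-c(k))^t$, uniformly in $n$, with $c(k)$ about $1/k!$. A coupling of Aldous [1] gives $n(1-1/k)^t$ from any start. Diaconis also showed that order $\log n$ steps are needed when $k=n$, and conjectured that this order is correct. He presented $S_n$ as a first case. The example with which he introduces Pólya theory, painting ten dice, already involves a wreath product.

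Much more is now known for $S_n$. The binary chain is diagonalized by Diaconis and Zhong [5] and by Diaconis, Lin and Ram [4]. Feng and Paguyo [7] give an integral representation of the kernel for all $k$, which connects it to the chains of Crane and Lalley [2]. For the chain on colorings, cutoff is due to Nestoridi and Sly when $k=2$ (see [4]) and is extended to fixed $k$ in [16]. See [17] for further results on weighted versions. Other particular actions are analyzed by Paguyo [13] and Howes [9].

The present paper treats a class of groups closed under direct products and under wreath products with symmetric or bounded-degree groups. These constructions are basic to Pólya's enumeration of trees and molecules [14]. We find the mixing time on orbits, up to constants, throughout the class. The main difficulty is depth. A group of degree $n$ may involve $\log_2 n$ nested wreath products, so an argument that loses a constant factor in the rate at each level gives only a power of $n$. We need estimates that lose nothing in the rate.

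## 2. Bose–Einstein statistics, iterated

Fix $k\ge2$. Let $\Omega(G)$ be the set of orbits of colorings, let $Z(G)=|\Omega(G)|$, and let $P_G$ be the transition matrix of the chain on orbits. With $u$ the uniform distribution, put

$$d_G(t)=\max_{a\in\Omega(G)}\|P_G^t(a,\cdot)-u\|_{TV},\qquad T(G)=\min\{t:d_G(t)\le 1/4\}.$$

Write $\lambda(G)$ for the second largest eigenvalue of $P_G$. For every $G$,

$$P_G\text{ is symmetric and positive semidefinite, with entries in }(0,1/k]. \tag{2.1}$$

Indeed, let $(x,g)$ be uniform among pairs in which $g$ fixes the coloring $x$. The process acts on functions by $F\mapsto E[E[F\mid g]\mid x]$, which is self-adjoint and positive semidefinite. The entries are positive because $g$ may be the identity. Finally, condition on $g$ and on the colors of all its cycles but one. The $k$ choices for the last cycle give different color counts, and so different orbits.

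For a direct product acting on a disjoint union, $P_{G\times G'}=P_G\otimes P_{G'}$.

Now let $L\le S_m$. The wreath product $H\wr L$ acts on $m$ copies of the domain of $H$, called *blocks*. A copy of $H$ acts within each block, and the *top group* $L$ permutes the blocks. Regard the blocks as balls and the elements of $\Omega=\Omega(H)$ as boxes. A coloring then gives a word $x\in\Omega^m$. Define a chain $B_L$ on such words:

> From $x$, choose $\sigma$ uniformly in the stabilizer $L_x$. Each cycle of $\sigma$ lies in a single box. Move the cycles independently, a cycle in box $a$ going as a whole to box $b$ with probability $P_H(a,b)$. $\qquad$ (2.2)

**Lemma 1.** *$P_{H\wr L}$ is the chain $B_L$ lumped to the $L$-orbits of words.*

The proof is in the Appendix. For $L=S_m$ the orbits are occupancy vectors. The chain of [3] is the case in which $P_H$ has constant entries.

As an example, take $k=2$ and $G=S_2\wr S_5$, the symmetries of five dominoes. The boxes $0,1,2$ record the number of ones on a domino, and

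$$P_{S_2}=\frac18\begin{pmatrix}3&2&3\\2&4&2\\3&2&3\end{pmatrix}.$$

The coloring $11,01,10,01,00$ gives the word $(2,1,1,1,0)$. Its stabilizer permutes balls $2,3,4$. If $\sigma=(1)(2\,4)(3)(5)$, four independent moves are made with this matrix, and balls $2$ and $4$ arrive together. The new word might be $(0,2,1,2,2)$.

Fix $q\ge2$. Let $\mathcal W_q$ be the class of groups defined recursively by

$$G=1_f\times (H_1\wr L_1)\times\cdots\times(H_r\wr L_r). \tag{2.3}$$

Here $1_f$ is the trivial group on $f\ge 0$ points, $r\ge0$, and $f+r\ge1$. Each $H_i$ is in $\mathcal W_q$. Each $L_i$ is a nontrivial group of degree $m_i$, and either $L_i=S_{m_i}$ or $m_i\le q$. Fix one such expression for $G$. Put $D(G)=1$ if $r=0$, and otherwise

$$D(G)=\sum_{i=1}^r\min\{m_i,Z(H_i)\}\,D(H_i). \tag{2.4}$$

By induction, $D(G)$ is at most the degree of $G$. Our main result is the following.

**Theorem 1.** *There are constants $c,C>0$ and $\rho<1$, depending only on $q$, such that for every $G\in\mathcal W_q$ and every $k\ge2$, with $D=D(G)$,*

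$$\lambda(G)\le\rho,\qquad d_G(t)\le D^C\rho^t\quad(t\ge0),$$

*and*

$$c\log(2D)\le T(G)\le C\log(2D).$$

*If $G$ is nontrivial and all its top groups are symmetric groups, then*

$$\frac12-\frac1{2k}\le\lambda(G)\le\frac12+\frac1{2k}.$$

The proof rests on a result that holds for an arbitrary group inside the blocks.

**Theorem 2.** *Let $H$ be any permutation group, let $k\ge 2$ and $m\ge2$, and put $z=Z(H)$.*

(a) *We have $\lambda(H\wr S_m)=\lambda(H\wr S_2)$, and*

$$\lambda(H)\le\lambda(H\wr S_m)\le\max\Big\{\lambda(H),\ \frac12+\frac{\operatorname{tr}P_H-2}{2z}\Big\}\le\max\Big\{\lambda(H),\ \frac12+\frac1{2k}\Big\}.$$

(b) *With $\tau=\max\{4,\,1/(1-\lambda(H))\}$,*

$$d_{H\wr S_m}(t)\le\max\{z,\tau,10\}\,e^{-t/(45\tau)}\qquad(t\ge0).$$

**Remarks.**

1. The automorphism group of any finite tree, acting on the vertices, is in $\mathcal W_2$: split the tree at its center and collect isomorphic branches. Thus the chain on inequivalent $k$-colorings of a tree with $n$ vertices has spectral gap at least $1/4$ and mixes in $O(\log n)$ steps, with an absolute constant.

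2. For $G=S_n$ we have $D=\min(n,k)$. From a constant coloring the law of the process is $G$-invariant, so its distance to stationarity is the same on colorings as on orbits. Hence order $\log k$ steps suffice in the main theorem of [3], and order $\log n$ steps suffice when $k$ is of order $n$, as conjectured there.

3. For $S_a\wr S_m$ with $k=2$ and $a,m\ge2$, the orbits are the integer partitions inside an $m\times a$ rectangle. The mixing time has order $\log\min(a,m)$. For a Sylow $p$-subgroup of $S_{p^h}$ with $p$ fixed, it has order $h$. For dice painted with three colors, it is bounded in the number of dice.

4. The constants must depend on $q$. For a cyclic group of prime degree $p$, a constant coloring is followed by a constant coloring with probability at least $1-1/p$.

5. The theorems concern the chain on orbits, which is the one that samples unlabeled objects. We do not bound the chain on colorings from nonconstant starts, and we do not prove cutoff.

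Theorem 2 is proved in Section 3. Sections 4 and 5 give the upper and lower bounds in Theorem 1. The Appendix proves the two facts about wreath products that are used.

## 3. Proof of Theorem 2

Write $P=P_H$, $\Omega=\Omega(H)$ and $B=B_{S_m}$. Let $(p)_j=p(p+1)\cdots(p+j-1)$. This is the sum of $p^{\#\text{cycles}}$ over $S_j$. For words $x,y$, let $n_{ab}$ count the balls with $x_i=a$ and $y_i=b$, and let $n_a=\sum_bn_{ab}$. Summing over $\sigma$ in (2.2) gives

$$B(x,y)=\frac{\prod_{a,b}(P(a,b))_{n_{ab}}}{\prod_an_a!}=E\prod_{i=1}^mQ(x_i,y_i). \tag{3.1}$$

Here $Q$ is a random stochastic matrix with independent rows, and row $a$ has the Dirichlet distribution with parameters $P(a,\cdot)$. The second equality is the formula for Dirichlet moments.

So we may draw independent copies $Q_1,Q_2,\dots$ and, given these, let the balls move independently, using $Q_t$ at step $t$. Put $M_t=Q_1\cdots Q_t$. In particular, any two of the balls follow the chain $B_{S_2}$. For constant $P$ this is the representation of [7]. Related chains driven by Dirichlet matrices appear in [12].

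### Two balls determine the gap

The idea of this step is to act on polynomials by random averaging and to control all higher degrees by a quadratic. It is taken from the work of Kim, Quattropani and Sau [11] on stochastic exchange models.

Let $V_j$ be the space of homogeneous polynomials of degree $j$ in $\theta\in\mathbb R^\Omega$, and put $\mathcal Lf(\theta)=Ef(Q\theta)$. By (3.1) and Lemma 1, the matrix of $\mathcal L$ on the monomials of $V_j$ is $P_{H\wr S_j}$. So $\mathcal L$ is diagonalizable with nonnegative eigenvalues.

Since $Q\mathbf 1=\mathbf 1$, the operator $\mathcal L$ commutes with $\sum_a\partial/\partial\theta_a$. This derivative maps $V_j$ onto $V_{j-1}$. Its kernel $W_j$ consists of the polynomials in $V_j$ that are invariant under $\theta\mapsto\theta+s\mathbf 1$. Hence the spectrum on $V_m$ is the union, with multiplicities, of the spectra on $W_0,\dots,W_m$. Let $\beta_j$ be the largest eigenvalue on $W_j$. Then

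$$\beta_0=1,\qquad \beta_1=\lambda(H),\qquad\lambda(H\wr S_m)=\max_{1\le j\le m}\beta_j.$$

Put $\operatorname{osc}\theta=\max_a\theta_a-\min_a\theta_a$. A stochastic matrix does not increase this quantity. The polynomial $\psi(\theta)=\sum_{a,b}(\theta_a-\theta_b)^2$ lies in $W_2$ and is at least $(\operatorname{osc}\theta)^2$.

Let $j\ge2$, and let $f\in W_j$ be an eigenvector for $\beta_j$. Homogeneity and translation invariance give $|f(\theta)|\le C_f(\operatorname{osc}\theta)^j$. Choose $\theta$ with $f(\theta)\ne0$. As $t\to\infty$,

$$\beta_j^t|f(\theta)|=|Ef(M_t\theta)|\le C_f(\operatorname{osc}\theta)^{j-2}\,\mathcal L^t\psi(\theta)=O(\beta_2^t).$$

Thus $\beta_j\le\beta_2$, and $\lambda(H\wr S_m)=\max\{\beta_1,\beta_2\}$ for every $m\ge2$.

### The two-ball problem

Let $1=\lambda_0>\lambda_1\ge\cdots\ge\lambda_{z-1}\ge0$ be the eigenvalues of $P$, and put

$$\Lambda=\max\Big\{\lambda_1,\ \frac12+\frac{\operatorname{tr}P-2}{2z}\Big\}.$$

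By (2.1), $1\le\operatorname{tr}P\le z/k$. This gives $0<\Lambda<1$ and the last inequality in (a).

A function on two-ball configurations is a symmetric matrix $F$. Let $\phi(a)=F(a,a)$. The stationary weight of the word $(a,b)$ is proportional to $1+1_{a=b}$. With these weights, the squared norm of $F$ and the quadratic form of $B_{S_2}$ are

$$|F|^2+|\phi|^2\qquad\text{and}\qquad\langle F,(P\otimes P)F\rangle+\langle\phi,P\phi\rangle.$$

In this display and below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to counting measure.

The functions $f(a)+f(b)$ form an invariant subspace with the spectrum of $P$. Orthogonality to this subspace, in the weighted inner product, means $F\mathbf 1=-\phi$. For such $F$ we must show that

$$I:=\Lambda|F|^2-\langle F,(P\otimes P)F\rangle+\Lambda|\phi|^2-\langle\phi,P\phi\rangle\ge0.$$

Let $F_{ij}$ be the entries of $F$ in an orthonormal eigenbasis of $P$, and let $\bar\phi$ be the average of $\phi$. Then

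$$F_{00}=-\bar\phi,\qquad\sum_{i\ge1}F_{ii}=\operatorname{tr}F-F_{00}=(z+1)\bar\phi.$$

The first two terms of $I$ add to $\sum_{i,j}(\Lambda-\lambda_i\lambda_j)F_{ij}^2$, in which only the $(0,0)$ term can be negative. The last two terms add to at least $-(1-\Lambda)z\bar\phi^2$. By Cauchy–Schwarz,

$$I\ge\sum_{i\ge1}(\Lambda-\lambda_i^2)F_{ii}^2-(1-\Lambda)(z+1)\bar\phi^2\ge\frac{(z+1)^2\bar\phi^2}{\sum_{i\ge1}(\Lambda-\lambda_i^2)^{-1}}-(1-\Lambda)(z+1)\bar\phi^2.$$

On $[0,\Lambda]$ the convex function $x\mapsto(1-\Lambda)/(\Lambda-x^2)$ lies below its chord $(1-\Lambda+x)/\Lambda$. Therefore

$$\sum_{i\ge1}\frac{1-\Lambda}{\Lambda-\lambda_i^2}\le\frac{(z-1)(1-\Lambda)+\operatorname{tr}P-1}{\Lambda}\le z+1.$$

The last inequality is equivalent to $2z\Lambda\ge z+\operatorname{tr}P-2$. So $I\ge0$, and (a) is proved.

### A bound independent of the number of balls

We first bring two copies of the chain close together. We then remove the remaining difference along a connected graph in space and time. This two-stage plan follows Smith's analysis [15] of a Gibbs sampler on the simplex.

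The probability that balls started at $a$ and $a'$ share a box at time $t$ is $E\langle M_t(a,\cdot),M_t(a',\cdot)\rangle$. The event consists of $z$ of the $z(z+1)/2$ two-ball configurations, and $\lambda(H\wr S_2)\le1-1/\tau$ by (a). So this probability is within $\sqrt z\,e^{-t/\tau}$ of $2/(z+1)$. Expanding the square gives $E|M_t(a,\cdot)-M_t(a',\cdot)|^2\le4\sqrt z\,e^{-t/\tau}$. By Cauchy–Schwarz,

$$E\|M_t(a,\cdot)-M_t(a',\cdot)\|_{TV}\le z\,e^{-t/(2\tau)}. \tag{3.2}$$

Let $N\ge\max\{z,\tau,10\}$ be real, and put $t_0=\lceil36\tau\log N\rceil$ and $s=\lceil8\tau\log N\rceil$. We show that

$$d_{H\wr S_m}(t_0+s)\le8/N. \tag{3.3}$$

Since $t_0+s\le45\tau\log N$, part (b) follows on taking $N=e^{t/(45\tau)}$. If that number is below $\max\{z,\tau,10\}$, then (b) is trivial.

*First stage.* Run one chain from an arbitrary word and another from stationarity, with the same matrices $Q_j$. Given the matrices and the starting words, couple the two positions of each ball at time $t_0$ optimally, independently for different balls. By (3.2), each ball disagrees with probability at most $N^{-17}$. This proves (3.3) when $m\le N^{16}$.

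Assume now that $m>N^{16}$, and put $w=mN^{-16}$. Let $\eta$ and $\eta^*$ be the two occupancy vectors at time $t_0$. Then $\eta^*$ is uniform, and

$$\Pr(\|\eta-\eta^*\|_1>w)\le2/N. \tag{3.4}$$

*Second stage.* Consider the graph on $\Omega\times\{0,\dots,s\}$ with an edge $e$ from $(a,j-1)$ to $(b,j)$ for all $a,b,j$. Give this edge the parameter $p_e=P(a,b)$. There are $sz^2\le N^5$ edges.

A run of $s$ steps gives a nonnegative integer flow $(n_e)$, where $n_e$ is the number of balls using $e$. By (3.1), each flow with the prescribed initial occupancy has probability

$$\prod_e\frac{(p_e)_{n_e}}{n_e!}. \tag{3.5}$$

Choose $h$ uniformly in $[mN^{-10},2mN^{-10}]$, independently of the run. Call an edge *heavy* if $n_e>h$. Call the flow *good* if

(i) the vertices $(a,0)$ all lie in one component of the undirected graph of heavy edges, and

(ii) $|n_e-h|>w$ for every $e$.

We claim that a run from the uniform vector $\eta^*$ is good with probability at least $1-5/N$. Condition (ii) fails with probability at most $N^5\cdot2w/(mN^{-10})=2/N$.

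For (i), note that $\Pr(\eta^*_a=j)\le(z-1)/(m+z-1)\le N/m$ for all $j$. So, except with probability $2/N$, every box starts with at least $mN^{-3}$ balls.

Fix a box $o$. By (3.2), except with probability $2/N^2$, every row of the matrix $M_s$ for this run is within $1/2$ of row $o$ in total variation. For each $a$ there is then a box $b(a)$ such that $M_s(a,b(a))$ and $M_s(o,b(a))$ are both at least $1/(2N)$.

Given $\eta^*$ and the matrices, the number of balls going from $a$ to $b(a)$ is binomial with mean at least $mN^{-4}/2$. The same holds for the number going from $o$ to $b(a)$. By Chebyshev's inequality, all these numbers are at least $mN^{-4}/4$, except with probability $16N^5/m$.

On the other hand, at most $N^5h\le2mN^{-5}<mN^{-4}/4$ balls ever use an edge that is not heavy. So heavy paths join both $(a,0)$ and $(o,0)$ to $(b(a),s)$, which gives (i). The exceptional probabilities add to at most $5/N$, proving the claim.

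Now fix a value of $h$ for which the claim holds. Let $\varepsilon(\eta^*)$ be the probability that a run from $\eta^*$ is not good, so that $E\varepsilon(\eta^*)\le5/N$.

Fix $\eta,\eta^*$ with $\|\eta-\eta^*\|_1\le w$. For each possible set of heavy edges satisfying (i), choose a signed integer flow $\xi$ on that set such that:

- the net outflow at $(a,0)$ is $\eta_a-\eta_a^*$;
- the net outflow at every other vertex is zero;
- $|\xi_e|\le w$ for every $e$.

Such a flow is obtained by sending at most $w/2$ units along simple paths.

If $(n_e)$ is a good flow from $\eta^*$, then $(n_e+\xi_e)$ is a nonnegative flow from $\eta$ with the same final occupancy. By (ii) it has the same heavy edges. So $\xi$ can be recovered from it, and the map is injective.

Raising $n_e$ from $j$ to $j+1$ multiplies (3.5) by $(j+p_e)/(j+1)$, which lies between $1-1/(j+1)$ and $1$. The map therefore multiplies probabilities by at least $1-N^5w/h\ge1-1/N$. It follows that the $s$-step laws of the occupancy vector from $\eta$ and from $\eta^*$ are within $\varepsilon(\eta^*)+1/N$ in total variation. Averaging over the coupling and using (3.4) gives (3.3). $\square$

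## 4. Upper bounds

From now on, constants depend only on $q$, and $C$ may change from line to line. Put $\alpha=1/q!$. Let $\delta(G)$ be the largest entry of $P_G$. The following is proved in the Appendix.

**Lemma 2.** *As $Z(G)\to\infty$, we have $\delta(G)\to0$, uniformly over $G\in\mathcal W_q$ and $k\ge2$.*

For a wreath product $H\wr L$, with $L$ of degree $m$, we keep the notation $P$, $\Omega$, $z$ and write $\delta=\delta(H)\ge1/z$. Let $R=P^{\otimes m}$ be the chain of $m$ independent balls. Let $\Delta\subset\Omega^m$ be the set of words with a repeated entry. Outside $\Delta$ the stabilizer is trivial, so the rows of $B_L$ and $R$ agree there.

**Proposition 3.** *There is $\lambda_*<1$, depending only on $q$, such that $\lambda(G)\le\lambda_*$ for all $G\in\mathcal W_q$ and $k\ge2$. If all top groups are symmetric, then $\lambda(G)\le\frac12+\frac1{2k}$.*

**Proof.** A trivial group has $\lambda=0$, and $\lambda(G\times G')=\max\{\lambda(G),\lambda(G')\}$. So the second statement follows from Theorem 2(a) by induction.

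For the first, use Lemma 2 to choose an integer $z_1\ge2$ such that $z\ge z_1$ implies

$$\epsilon:=(q!)^2q^2\delta\le1/13.$$

Put $\lambda_*=1-1/(7(qz_1)!)$, which exceeds $3/4$. In view of Theorem 2(a), it remains to show that $\lambda(H)\le\lambda_*$ implies $\lambda(H\wr L)\le\lambda_*$ when $m\le q$.

Suppose $z<z_1$. The degree of $H$ is less than $z$, as one sees by counting the points of one color. Thus $|H\wr L|\le(qz_1)!$. The process picks the identity with probability at least $1/(qz_1)!$, and then forgets its state. The spectral gap is at least this probability.

Suppose $z\ge z_1$. For a function $F$ on $\Omega^m$ and $\sigma\in L$, let $F_\sigma$ be the restriction of $F$ to the words fixed by $\sigma$. It is a function on $\Omega^{c(\sigma)}$, where $c(\sigma)$ is the number of cycles. The chain $B_L$ is reversible for the weights $|L_x|$. Its norm and Dirichlet form satisfy

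$$\|F\|_L^2=\sum_x|L_x|F(x)^2\le|F|^2+q!\,|F1_\Delta|^2,$$

$$\langle F,(I-B_L)F\rangle_L=\sum_{\sigma\in L}\langle F_\sigma,(I-P^{\otimes c(\sigma)})F_\sigma\rangle\ge\langle F,(I-R)F\rangle=:\mathcal E(F).$$

Each ball by itself follows $P$. So the space $\mathcal A$ of functions $\sum_if_i(x_i)$ is invariant under $B_L$, and its nontrivial eigenvalues are at most $\lambda_*$. Let $F$ be orthogonal to $\mathcal A$ in the weighted inner product. It suffices to prove $\|F\|_L^2\le\mathcal E(F)/(1-\lambda_*)$.

Let $v$ be the unweighted orthogonal projection of $F$ onto $\mathcal A$. Write $v$ as a constant plus a sum of mean-zero functions of single coordinates. This shows that the mean of $v^2$ on $\{x_i=x_j\}$ is at most twice its overall mean. Hence $|v1_\Delta|^2\le q^2|v|^2/z\le q^2\delta|v|^2$. Weighted orthogonality gives

$$|v|^2=\langle F,v\rangle=-\sum_{x\in\Delta}(|L_x|-1)F(x)v(x)\le q!\,|F|\,|v1_\Delta|.$$

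Thus $|v|^2\le\epsilon|F|^2$. On the unweighted complement of $\mathcal A$, the eigenvalues of $R$ are at most $\lambda_*^2$. Therefore

$$\mathcal E(F)\ge(1-\lambda_*^2)(1-\epsilon)|F|^2.$$

Next, $R(y,\Delta)\le q^2\delta$ for all $y$. Jensen's inequality and the symmetry of $R$ give $|1_\Delta RF|^2\le q^2\delta|F|^2$. Also $|F-RF|^2\le\mathcal E(F)$, since $0\le R\le I$. So

$$|F1_\Delta|^2\le2\mathcal E(F)+2q^2\delta|F|^2.$$

Combining these estimates,

$$\|F\|_L^2\le\Big(\frac{1+2\epsilon}{(1-\epsilon)(1-\lambda_*^2)}+2\,q!\Big)\mathcal E(F)\le\Big(\frac57+\frac27\Big)\frac{\mathcal E(F)}{1-\lambda_*}.\qquad\square$$

The next result shows that, in total variation, a wreath product changes the prefactor but not the rate.

**Proposition 4.** *There are $\rho\in[\lambda_*,1)$ and $K\ge1$, depending only on $q$, with the following property. Let $H\wr L$ be a factor as in (2.3). Suppose $A\ge1$ and $d_H(t)\le A\rho^t$ for all $t\ge0$. Then*

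$$d_{H\wr L}(t)\le\min\{m,z\}^KA\rho^t\qquad(t\ge0).$$

**Proof.** There is $\rho_0\in[\lambda_*,1)$ such that

$$d_{H\wr L}(t)\le Cz^q\rho_0^t. \tag{4.1}$$

For $L=S_m$ this follows from Theorem 2(b) and Proposition 3. For $m\le q$ it follows from Proposition 3, since the chain is symmetric and has at most $z^q$ states.

Choose $\rho<1$ so close to $1$ that

$$\rho^{2q+1}\ge\rho_0,\qquad(1-\alpha)\rho^{-3/2}\le1-\alpha/2.$$

By Lemma 2 and dominated convergence, there is $z_0$ such that $z>z_0$ implies

$$q^2\sum_{j\ge1}\min\{\delta,\rho^{2j}\}\,\rho^{-3j/2}\le\alpha/2. \tag{4.2}$$

Fix $t$. If $z\le\max\{m,z_0\}$, then (4.1) is at most $C\min\{m,z\}^q\rho^t$. If $z\le\rho^{-2t}$, it is at most $C\rho^t$. Since $\min\{m,z\}\ge2$, constants can be absorbed into $K$. We may therefore assume

$$z>\max\{m,z_0,\rho^{-2t}\}.$$

Let $p_s=\max_xB_L^s(x,\Delta)$. We first show that

$$p_s\le Cm^2\rho^{3s/2}\qquad(0\le s\le t). \tag{4.3}$$

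When $L=S_m$, each pair of balls follows $B_{S_2}$. By a union bound, it is enough to prove (4.3) for $m\le q$.

Let $\gamma_j=\max_xR^j(x,\Delta)$, so $\gamma_0=1$. Independent balls started at $a$ and $a'$ share a box at time $j$ with probability $P^{2j}(a,a')$. For $1\le j\le t$ this is at most $\delta$, and also at most $1/z+\lambda_*^{2j}\le2\rho^{2j}$. Hence (4.2) gives

$$\sum_{j=0}^t\gamma_j\rho^{-3j/2}\le1+\alpha/2.$$

Decompose a path according to the last step at which $\sigma$ is not the identity. Such a step must start in $\Delta$, and has conditional probability at most $1-\alpha$. The probability of choosing the identity and moving from $x$ to $y$ is at most $R(x,y)$. Thus

$$p_s\le\gamma_s+(1-\alpha)\sum_{j<s}p_j\gamma_{s-1-j}.$$

The number $U=\max_{s\le t}p_s\rho^{-3s/2}$ therefore satisfies $U\le2+(1-\alpha/2)(1+\alpha/2)U$. So $U\le8/\alpha^2$, proving (4.3).

Now use the identity

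$$B_L^t-R^t=\sum_{s<t}B_L^s(B_L-R)R^{t-1-s}.$$

A row of $B_L-R$ is a difference of probability measures, and is zero unless it is indexed by a word in $\Delta$. After $j$ steps of $R$, any probability measure is within $mA\rho^j$ of $u^{\otimes m}$. Consequently

$$\|B_L^t(x,\cdot)-u^{\otimes m}\|_{TV}\le mA\rho^t+2mA\sum_{s<t}p_s\rho^{t-1-s}\le Cm^3A\rho^t.$$

The stationary distribution of $B_L$ is an average of the rows of $B_L^t$. So every row is within $2Cm^3A\rho^t$ of it. Lumping does not increase total variation, and here $m=\min\{m,z\}$. $\square$

We now get $d_G(t)\le D(G)^K\rho^t$ by induction on (2.3). This is clear for $t=0$. For $t\ge1$ the factor $1_f$ is exactly stationary, so

$$d_G(t)\le\sum_id_{H_i\wr L_i}(t)\le\sum_i\big(\min\{m_i,Z(H_i)\}D(H_i)\big)^K\rho^t\le D(G)^K\rho^t.$$

Together with Proposition 3, this proves all the upper bounds in Theorem 1.

## 5. Lower bounds

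The *constituents* of $G$ are $G$ itself, its factors $H_i\wr L_i$, and the constituents of the $H_i$. For every constituent $G'$,

$$d_{G'}(t)\le d_G(t),\qquad\lambda(G')\le\lambda(G). \tag{5.1}$$

For a direct factor, project onto that factor. For $H$ inside $H\wr L$, start all balls in one box and observe a uniformly chosen ball. Likewise, an eigenfunction $f$ of $P_H$ gives the invariant eigenfunction $\sum_if(x_i)$.

**Lemma 5.** *There is $c_0>0$, depending only on $q$, such that $\lambda(G)\ge c_0$ for every nontrivial $G\in\mathcal W_q$. If all top groups are symmetric, then $\lambda(G)\ge\frac12-\frac1{2k}$.*

**Proof.** By (5.1), it suffices to consider an innermost factor $1_f\wr L$. Here $P$ has constant entries, and $B_L$ is the Burnside process for $L$ with $z=k^f$ colors.

Suppose $L=S_m$. Two balls are together after one step with probability $\frac12+\frac1{2z}$ if they started together, and $\frac1z$ otherwise. So $\frac12-\frac1{2z}$ is an eigenvalue for two balls, and Theorem 2(a) applies.

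Suppose $m\le q$, and let $(x,\sigma)$ be stationary. For any nonconstant invariant $F$,

$$\lambda(1_f\wr L)\ge\operatorname{Var}(E[F\mid\sigma])/\operatorname{Var}F.$$

If $z\ge q^2$, let $F$ indicate that $L_x\ne1$, and put $p=\Pr(\sigma\ne1)\le1-\alpha$. Then $\operatorname{Var}F\le EF\le2p$. Also $E[F\mid\sigma]$ equals $1$ for $\sigma\ne1$ and is at most $1/2$ for $\sigma=1$. The ratio is thus at least $(1-p)/8\ge\alpha/8$.

There are only finitely many cases with $z<q^2$. In each of them, take $F$ to be the indicator of the constant words. Then $E[F\mid\sigma]=z^{1-c(\sigma)}$ is not constant, so the ratio is positive. $\square$

**Lemma 6.** *For $G\in\mathcal W_q$, we have $D(G)\le(\log_2Z(G))^8$.*

**Proof.** This holds for trivial groups. It is preserved under (2.3) once it holds for each wreath factor, since $\log Z$ is additive over direct factors. For $H\wr L$, put $\mu=\min\{m,z\}\ge2$. Counting occupancy vectors,

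$$Z(H\wr L)\ge\binom{z+\mu-1}{\mu}=\prod_{i=0}^{\mu-1}\frac{z+i}{1+i}.$$

All factors are at least $1$. The first two have product at least $z^{3/2}$, and each of the first $\lfloor\sqrt\mu\rfloor$ is at least $z^{1/2}$. Hence

$$\frac{\log Z(H\wr L)}{\log z}\ge\max\Big\{\frac32,\frac{\lfloor\sqrt\mu\rfloor}2\Big\}\ge\mu^{1/8}.$$

For the last inequality, use the first term when $\mu\le25$ and the second when $\mu>25$. Induction completes the proof. $\square$

**Proof of the lower bound on $T(G)$.** Write $T=T(G)\ge1$ and $D=D(G)$. We may assume that $G$ is nontrivial and $T\le D$. We bound three features of the expression for $G$ by $e^{CT}$, and then show that they control $D$.

*Step 1: a wreath product with many balls and many boxes.* Consider a constituent $H\wr S_m$, and start all balls in one box. Let $N_t$ count the balls that have been in the cycle of ball 1 at each of the first $t$ steps. Given the past, $N_{t+1}$ is uniform on $\{1,\dots,N_t\}$. So $E\log(m/N_T)\le T$. With probability at least $1/2$, some box holds at least $me^{-2T}$ balls at time $T$.

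In stationarity, the expected number of ordered pairs of balls sharing a box is $2m(m-1)/(z+1)$. If $me^{-2T}\ge2$, the event just described therefore has stationary probability at most $4e^{4T}/z$. By (5.1) this probability is at least $1/4$. In either case, $\min\{m,z\}\le16e^{4T}$. For the other top groups, $m\le q$.

*Step 2: a direct product with many factors.* Consider a constituent of the form (2.3) with $r$ wreath factors. By Lemma 5, each factor has a mean-zero eigenfunction with eigenvalue at least $c_0$. Scale it to have maximum modulus $1$, attained with value $+1$, and start the factor at that state.

The sum of these $r$ functions has mean at least $rc_0^T$ at time $T$, and mean zero in stationarity. Its variance is at most $r$ in both cases. Chebyshev's inequality and (5.1) give $1/4\ge1-8/(rc_0^{2T})$.

Steps 1 and 2 give a number $J\le e^{CT}$ that bounds every $\min\{m,z\}$ and every $r$ in the expression for $G$.

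*Step 3: many wreath products that evolve independently.* Expand the expression for $G$ into a forest. There is one root for each factor $H_i\wr L_i$. Its children are the roots of $m_i$ copies of the forest of $H_i$, one copy for each block. A node $v$ corresponds to a set of points carrying a group $G_v=H_v\wr L_v$, with $L_v$ of degree $m_v$. Call two nodes *copies* if they come from the same term of the expression. An element of $G$ takes each node to a copy of it.

Put $D_v=\min\{m_v,Z(H_v)\}D(H_v)$. Then $2\le D_v\le D$, and $D_v$ at least doubles on passing to the parent. So a path from a root has at most $\log_2D$ nodes.

Let $\Theta=8\,q!\,D^3$, and call $v$ *large* if $Z(H_v)\ge\Theta$. Ancestors of large nodes are large. For a large node, $Z(H_v)>D_v$, so the minimum in $D_v$ is $m_v$. Thus $m_v\le J$, and if $v$ has children then $D_v$ is the sum of their values.

Let $v_1,\dots,v_\nu$ be the large nodes with no large child. The additivity just noted gives

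$$\nu\le\sum_jm_{v_j}\le D.$$

We claim that $\nu\le\alpha^{-T}$.

Choose a random initial coloring as follows. Independently for each $j$, pick a uniform element of $\Omega(H_{v_j})$, and color all blocks of $v_j$ from that orbit. Color the other points arbitrarily. Let $Y_j(t)\in\Omega(G_{v_j})$ be the orbit of the coloring on $v_j$ at time $t$.

Suppose that no two copies among the $v_j$ have the same value of $Y_j(t)$. Then the stabilizer of the coloring preserves each $v_j$. Its restriction to these nodes is the direct product of the stabilizers in the groups $G_{v_j}$. So the $Y_j$ make their next steps independently, according to the matrices $P_{G_{v_j}}$.

We can therefore couple the $Y_j$ with independent chains until the first coincidence between copies. The initial laws have atoms of size at most $1/\Theta$, and doubly stochastic matrices preserve this bound. The coupling fails by time $T$ with probability at most $T\nu^2/\Theta\le1/8$.

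Let $\mathcal C$ be the $G$-invariant event that some $v_j$ has two blocks in the same box. In the independent chains, each $v_j$ has this property at time $T$ with probability at least $\alpha^T$. For a symmetric top group, it suffices that balls 1 and 2 share a cycle at every step. For a top group of degree at most $q$, it suffices that one fixed nonidentity element is chosen at every step. Hence

$$\Pr(\mathcal C\text{ at time }T)\ge1-\exp(-\nu\alpha^T)-1/8.$$

In stationarity each $Y_j$ is uniform. This follows by descending through the expression for $G$, since a direct factor is stationary and so is each block of a wreath product. The chance of a repeated box at $v_j$ is then at most $q!\,m_{v_j}^2/\Theta$. For a symmetric top group this follows from the pair count in Step 1. Otherwise it follows because the weights $|L_x|$ lie between $1$ and $q!$. So $\mathcal C$ has stationary probability at most $q!\,D^2/\Theta\le1/8$.

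Since $d_G(T)\le1/4$, we get $\exp(-\nu\alpha^T)\ge1/2$. This proves the claim.

*Step 4: counting.* There are at most $\nu\log_2D$ large nodes. Each has at most $J^2$ children, and there are at most $J$ roots. By Lemma 6, a node that is not large has $D_v\le J(\log_2\Theta)^8$. A large node without children has $D_v\le J$.

Write $D$ as the sum of $D_v$ over the roots. Repeatedly replace each large node that has children by those children. This gives

$$D\le J^3(1+\nu\log_2D)(\log_2\Theta)^8\le e^{CT}(\log 2D)^9.$$

As $T\ge1$, it follows that $\log(2D)\le CT$. With Lemma 5, this completes the proof of Theorem 1. $\square$

## Appendix. Two facts about wreath products

An element $(h_1,\dots,h_m;\sigma)$ of $H\wr L$ carries block $i$ to block $\sigma(i)$ by means of $h_i$. It fixes the coloring $(y_1,\dots,y_m)$ exactly when $h_iy_i=y_{\sigma(i)}$ for all $i$. For a cycle of $\sigma$ with a chosen first block, the *cycle product* is the product of the $h_i$ around the cycle. The cycles of $(h_1,\dots,h_m;\sigma)$ on points correspond one to one with the cycles of these cycle products.

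**Proof of Lemma 1.** The orbits of $H\wr L$ correspond to the $L$-orbits of words. The law of the next orbit depends only on the present orbit. So we may assume that $y_i=y_j$ whenever these two colorings are in the same $H$-orbit.

Let $x$ be the corresponding word. The stabilizer of the coloring consists of all $(h_1,\dots,h_m;\sigma)$ with $\sigma\in L_x$ and $h_i\in H_{y_i}$. A uniform element has independent uniform components. Given $\sigma$, the cycle products are therefore independent, and each is uniform in the stabilizer of the coloring of its first block.

A uniform coloring fixed by this element is chosen independently for each cycle of $\sigma$. The first block gets a uniform coloring fixed by the cycle product, which is one Burnside step for $H$. The other blocks of the cycle get images of that coloring under elements of $H$, and so land in the same box. This is (2.2). $\square$

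**Proof of Lemma 2.** Let $n$ be the degree of $G$. Since $Z(G)\le k^n$ and $\delta(G)\le1/k$, it suffices to show that $\delta(G)\to0$ as $n\to\infty$, uniformly in $k$.

Let $g$ be uniform in the stabilizer of a coloring, with $c(g)$ cycles. Choose the new color of each cycle by first choosing a uniform pair of distinct colors and then tossing a fair coin. Given $g$ and the pairs, the vector of color counts is a constant plus a sum of $c(g)$ nonzero vectors with independent fair signs.

Erdős [6] proved that a sum of $c$ nonzero reals with independent fair signs takes any given value with probability at most $\binom c{\lfloor c/2\rfloor}2^{-c}\le c^{-1/2}$. Projecting onto a generic line, we see that every entry in the relevant row of $P_G$ is at most $E\,c(g)^{-1/2}$. It remains to show that $c(g)\to\infty$ in probability, uniformly in the group and the coloring.

Take direct products two factors at a time. A descent from $G$ to a single point is a sequence of links. Each link goes from a direct product to one of its two factors, or from a wreath product to one block. If every descent has at most $j$ links and every top group has degree at most $j$, where $j\ge2$, then $n\le j^j$. So for large $n$, some descent is long or passes through a symmetric top group of large degree.

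Follow $g$ down such a descent. At a direct product, restrict to the chosen factor and put $c_i=2$. At a wreath product, pass to the cycle product based at the chosen block, and let $c_i$ be the number of cycles of the top permutation. By the proof of Lemma 1, the element obtained at each link is uniform in the corresponding stabilizer, independently of the earlier top permutations. Thus the $c_i$ are independent, and

$$c(g)\ge1+\sum_i(c_i-1).$$

Each $c_i$ is at least $2$ with probability at least $1/q!$. This handles long descents. At a top group $S_m$, the top permutation is uniform in a product of symmetric groups whose degrees add to $m$. Its number of cycles is a sum of independent indicators with mean at least $\log m$. Chebyshev's inequality handles this case. $\square$
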